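# Unconstrained Models for Several Extreme Eigenpairs with as Many Columns as the Largest Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract:** The known unconstrained models for the $r$ smallest eigenpairs of a real symmetric $n\times n$ matrix have an $n\times r$ unknown. We give a continuously differentiable model whose unknown is $n\times b$, where $b$ is any upper bound on the number of equal terms among the $r$ wanted eigenvalues. A single vector thus suffices when these are distinct. The model needs no shift or penalty parameter, and all its local minimizers are global. If $b=1$ or $\lambda_r<\lambda_{r+1}$, the Krylov subspace of every minimizer contains the wanted eigenvectors. Without this condition, the same holds for the accumulation points of a gradient method from almost every starting point. Among smooth parametrizations of Krylov subspaces of fixed size, the number of unknowns is optimal in the worst case, up to a term independent of $n$. The price is more matrix-vector products per gradient and a conditioning that can be exponential in $r$.

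**Key words:** *extreme eigenpairs, variational principles, unconstrained optimization, Krylov subspace, hyperbolic polynomial*

**Mathematics Subject Classification:** *15A18, 65F15, 65K10, 90C26*

## 1 Introduction

We are concerned with the $r<n$ smallest eigenvalues $\lambda_1\le\cdots\le\lambda_r$ of a real symmetric matrix $A\in\mathbb R^{n\times n}$ and their eigenvectors. The classical principle minimizes $\mathrm{tr}(X^TAX)$ subject to $X^TX=I_r$. For $r=1$, Auchmuty [1] found unconstrained substitutes. Jiang, Cui and Dai [6] extended them to

$$\min_{X\in\mathbb R^{n\times r}}\ \frac\theta\beta\|X^TX\|_F^{\beta/2}+\frac12\mathrm{tr}\big(X^T(A-\mu I)X\big),\qquad \beta>2,\ \theta>0. \tag{1.1}$$

Their main result [6, Theorems 2.2 and 2.3] assumes $\mu>\lambda_r$. It says that the global minimizers of (1.1) span the wanted eigenspace and that the other nonzero stationary points are saddle points. Similar results hold for the trace-penalty model [13], the symmetric low-rank product model [7], the orbital minimization method [8] and the weighted trace-penalty model [4].

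All these models have $nr$ unknowns and involve $X^TX$, which costs order $nr^2$ operations, as much as an orthogonalization. We know of no earlier model with fewer unknowns for which such a theorem has been proved. This paper shows that the number of columns is governed by the multiplicities and not by $r$.

For $X\in\mathbb R^{n\times b}$ put

$$K(X)=[X,AX,\dots,A^{r-1}X],\qquad G(X)=K(X)^TK(X),\qquad H_\sigma(X)=K(X)^T(\sigma I-A)K(X).$$

Let $e_r(H)$ be the $r$-th elementary symmetric function of the eigenvalues of $H$. Set $D(X)=e_r(G(X))$ and $\Omega=\{X: D(X)>0\}=\{X:\operatorname{rank}K(X)\ge r\}$. Our first model is

$$\min_{X\in\Omega}\ F(X):=\text{the largest real root of }\ \sigma\mapsto e_r\big(H_\sigma(X)\big). \tag{1.2}$$

Our second model is defined on the whole space:

$$\min_{X\in\mathbb R^{n\times b}}\ P(X):=\begin{cases}\frac12D(X)^2\exp(F(X))-D(X),&X\in\Omega,\\ 0,&X\notin\Omega.\end{cases} \tag{1.3}$$

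Let $m$ be the largest number of equal terms among $\lambda_1,\dots,\lambda_r$. For every $b\ge m$ we prove the following.

1. Both objectives are continuously differentiable, $\min F=\lambda_r$, and every local minimizer is global. All other stationary points in $\Omega$ are strict saddles.
2. If $b=1$ or $\lambda_r<\lambda_{r+1}$, then at every minimizer the range of $K(X)$ is spanned by $r$ eigenvectors for $\lambda_1,\dots,\lambda_r$. In the remaining case, it contains such eigenvectors on an open dense subset of the minimizers.
3. From every starting point outside an explicit null set, a Barzilai–Borwein (BB) method for (1.2) accumulates only at minimizers that yield all $r$ eigenpairs. No gap is needed for this.
4. A continuously differentiable parametrization that recovers the eigenvectors from a Krylov subspace of fixed size needs $nm-O(1)$ unknowns in the worst case, as $n\to\infty$.

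Compared with (1.1), the hypothesis on $\mu$ disappears and the number of unknowns falls from $nr$ to $nm$. For bounded $b$, the dense work on vectors of length $n$ falls from order $nr^2$ to order $nr$ per gradient. The costs of this reduction are stated in §2.3 and §3.1.

The closest earlier work is by Peng and Kowalski [9]. For $b=1$, the roots in (1.2) are the Ritz values of a Krylov subspace, also called Peeters–Devreese–Soldatov energies. Peng and Kowalski minimize the smallest root over a trial vector by gradient descent, and remark that the other roots can be used to bound excited states. So for $b=1$ the function $F$ is not new, although the evidence in [9] is numerical. The idea of steering a starting vector into the wanted invariant subspace also underlies restarted Lanczos methods [11]. Our contributions are the models for general $b$, the model (1.3), and the theorems above. The treatment of multiplicities rests on Gårding's theory of hyperbolic polynomials [5, 10].

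We analyze (1.2) in §2.1 and (1.3) in §2.2, and prove lower bounds in §2.3. Section 3 contains the algorithm and a small example, and Section 4 concludes.

**Notations:** The distinct eigenvalues of $A$ are $\nu_1<\nu_2<\cdots$, with multiplicities $m_j$ and spectral projectors $\Pi_j$. We write $c_j=\min\{b,m_j\}$, $d_j(X)=\operatorname{rank}\Pi_jX\le c_j$ and $N=br$. The space $\mathcal K_l(X)$ is the range of $[X,\dots,A^{l-1}X]$, and $\mathcal V(X)=\bigoplus_j\operatorname{range}\Pi_jX$ is the invariant subspace generated by $X$. Matrices carry the trace inner product and, unless indicated, the Frobenius norm. A stationary point $X$ of $f$ is a *strict saddle* if $f(X+tE)\le f(X)-\alpha t^2$ for some $E$, some $\alpha>0$ and all small $t$.

## 2 Variational Principles with Few Columns

In this section $b\ge1$ is arbitrary, subject only to $\sum_jc_j\ge r$. Let $p$ be the least index with

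$$c_1+\cdots+c_p\ge r.$$

Then $p\le r$. If $b\ge m$, the standing assumption holds, $\nu_p=\lambda_r$, and $c_j=m_j$ for $j<p$.

We call $X$ *complete* if $d_j(X)=c_j$ for all $j\le p$. The matrices that are not complete form a proper algebraic subset, hence a null set.

### 2.1 Krylov Root Model

We use three elementary facts.

**(K1)** If $\dim\mathcal K_l(X)<l$, then $\mathcal K_l(X)=\mathcal V(X)$, since the Krylov spaces grow strictly until they are invariant. Hence $X\in\Omega$ if and only if $\sum_jd_j(X)\ge r$. In particular, complete matrices lie in $\Omega$.

**(K2)** If at most $r$ of the matrices $\Pi_jX$ are nonzero, then $\mathcal K_r(X)=\mathcal V(X)$, by Lagrange interpolation.

**(K3)** If $\Pi$ is an orthogonal projector commuting with $A$, then $H_\sigma(X)=H_\sigma(\Pi X)+H_\sigma((I-\Pi)X)$. The same identity holds for $G$.

In the space of symmetric $N\times N$ matrices, let

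$$\Gamma=\{H:\ e_1(H)>0,\dots,e_r(H)>0\}.$$

This is the hyperbolicity cone of $e_r$ in the direction $I$. It is an open convex cone, and $e_r$ vanishes on its boundary [5, 10]. Consequently $\overline\Gamma+\Gamma\subset\Gamma$. A positive semidefinite matrix lies in $\Gamma$ if its rank is at least $r$, and in $\partial\Gamma$ otherwise. We also need the following standard properties.

**Lemma 2.1.** *Let $H\in\overline\Gamma$.*

*(a) If $H$ has at most $r-1$ positive eigenvalues, then $H\succeq0$.*

*(b) If $H\in\partial\Gamma$ and $\operatorname{rank}H\ge r-1$, then $W_0=\nabla e_r(H)$ satisfies $W_0\succeq0$, $\langle W_0,H\rangle=0$ and $\langle W_0,B\rangle>0$ for all $B\in\Gamma$. If $\operatorname{rank}H=r-1$, then $W_0$ is a positive multiple of the orthogonal projector onto $\ker H$.*

*Proof.* (a) Suppose that $H$ has an eigenvalue $-a<0$. Adding a positive semidefinite matrix, we can reach a matrix with $r-1$ positive eigenvalues, one eigenvalue $-a$, and all others zero. It lies in $\overline\Gamma$ but has $e_r<0$, a contradiction.

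(b) We have $\operatorname{tr}W_0=(N-r+1)e_{r-1}(H)$. Suppose that $e_{r-1}(H)=0$. The polynomial $g(t)=\det(I+tH)=\sum_je_j(H)t^j$ is real-rooted of degree at least $r-1$, and $g^{(r-1)}$ has a multiple zero at $0$. By Rolle's theorem, a multiple zero of the derivative of a real-rooted polynomial is a multiple zero of the polynomial itself. Repeating this gives $g(0)=0$, which is false. Hence $W_0\ne0$.

For $B\in\overline\Gamma$ and $t\ge0$ we have $e_r(H+tB)\ge0=e_r(H)$, so $\langle W_0,B\rangle\ge0$. This gives $W_0\succeq0$. It also gives strict inequality on the open set $\Gamma$. Euler's identity yields $\langle W_0,H\rangle=re_r(H)=0$.

Finally, if $\operatorname{rank}H=r-1$, then $H\succeq0$ by (a), and the last claim follows by diagonalizing $H$. □

Let $X\in\Omega$, so that $G(X)\in\Gamma$. We have $H_\sigma(X)\in\Gamma$ for $\sigma>\lambda_n$, and $\operatorname{tr}H_\sigma(X)<0$ for $\sigma<\lambda_1$. Since $H_{\sigma+s}=H_\sigma+sG$, exactly one $\sigma$ puts $H_\sigma(X)$ on $\partial\Gamma$, and it is the largest root in (1.2). Thus $F(X)\in[\lambda_1,\lambda_n]$ and

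$$F(X)\le\sigma\iff H_\sigma(X)\in\overline\Gamma,\qquad F(X)<\sigma\iff H_\sigma(X)\in\Gamma. \tag{2.1}$$

On a compact subset of $\Omega$ there is $\varepsilon>0$ with $G-\varepsilon I\in\Gamma$. For $X,Y$ in this subset, write

$$H_{\sigma+s}(Y)=H_\sigma(X)+\big[H_\sigma(Y)-H_\sigma(X)+s\varepsilon I\big]+s\big(G(Y)-\varepsilon I\big).$$

Take $\sigma=F(X)$ and $s=\varepsilon^{-1}\|H_\sigma(Y)-H_\sigma(X)\|_2$. All three terms then lie in $\overline\Gamma$. By (2.1) and symmetry,

$$|F(Y)-F(X)|\le\varepsilon^{-1}\max_{\lambda_1\le\sigma\le\lambda_n}\|H_\sigma(Y)-H_\sigma(X)\|_2. \tag{2.2}$$

In particular, $F$ is continuous.

Write $\sigma=F(X)$, and call $X$ *regular* if $\operatorname{rank}H_\sigma(X)\ge r-1$. At a regular point, Lemma 2.1(b) gives $\langle W_0,G(X)\rangle>0$. So the root is simple and $F$ is analytic near $X$. With $W=W_0/\langle W_0,G(X)\rangle$, implicit differentiation gives

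$$\langle\nabla F(X),E\rangle=2\big\langle(A-\sigma I)K(X)W,\ K(E)\big\rangle. \tag{2.3}$$

Put $V(t)=[I_b,tI_b,\dots,t^{r-1}I_b]$. Since $\Pi_jK(X)=\Pi_jXV(\nu_j)$, formula (2.3) can be written as

$$\nabla F(X)=2\sum_j(\nu_j-\sigma)\,\Pi_jX\,M(\nu_j),\qquad M(t)=V(t)WV(t)^T\succeq0. \tag{2.4}$$

At the other points of $\Omega$ we set $W=0$. The next lemma describes the stationary points and shows that (2.3) and (2.4) hold throughout $\Omega$.

**Lemma 2.2.** *The function $F$ is continuously differentiable on $\Omega$, and every nonstationary point is regular. A point $X\in\Omega$ is stationary with $F(X)=\sigma$ if and only if*

$$\Pi_jX=0\ \text{ whenever }\nu_j>\sigma,\qquad\text{and}\qquad\sum_{\nu_j<\sigma}d_j(X)\le r-1. \tag{2.5}$$

*Proof.* First assume (2.5). Then $H_\sigma(X)$ is positive semidefinite of rank at most $r-1$, so $F(X)=\sigma$. Let $\Pi$ be the orthogonal projector onto $\mathcal V(X)$. For small $E$, the point $X+\Pi E$ lies in $\Omega$. It also satisfies (2.5), because $\mathcal V(X+\Pi E)\subset\mathcal V(X)$. Thus $F(X+\Pi E)=\sigma$, and (K3) and (2.2) give

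$$F(X+E)=\sigma+O(\|E\|^2). \tag{2.6}$$

So $F$ is differentiable at $X$ with zero gradient.

Now let $X\in\Omega$ be arbitrary, and put $\sigma=F(X)$ and $X'=(A-\sigma I)X$. We distinguish two cases.

*Case 1: $X'\notin\Omega$.* By (K1), $\sum_{\nu_j\ne\sigma}d_j(X)\le r-1$. By (K2), $\mathcal K_r(X)=\mathcal V(X)$. The matrix $H_\sigma(X)=-K(X)^TK(X')$ has rank at most $r-1$, so it is positive semidefinite by Lemma 2.1(a). Therefore $\sigma I-A$ is positive semidefinite on $\mathcal V(X)$, and (2.5) holds.

*Case 2: $X'\in\Omega$.* We claim that $X$ is regular. Otherwise $r\ge2$, and the compression of $A-\sigma I$ to $\mathcal K_r(X)$ has rank at most $r-2$. On $\mathcal K_{r-1}(X)$ this compression agrees with $A-\sigma I$. Hence $\dim\mathcal K_{r-1}(X')\le r-2$, and (K1) gives $X'\notin\Omega$. This contradiction proves the claim. Now (2.3) and Lemma 2.1(b) yield

$$\langle\nabla F(X),X'\rangle=2\langle W,G(X')\rangle>0,$$

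so $X$ is not stationary.

It remains to prove that $\nabla F$ is continuous at a stationary point $X$. Let nonstationary points $X_k$ tend to $X$, with associated matrices $W_k\succeq0$. For some $\varepsilon>0$ and all large $k$ we have $\langle W_k,G(X_k)-\varepsilon I\rangle\ge0$, that is, $\operatorname{tr}W_k\le1/\varepsilon$. By Lemma 2.1(b), every accumulation point $\widetilde W\succeq0$ of $\{W_k\}$ satisfies $\langle\widetilde W,H_\sigma(X)\rangle=0$. By (2.5), $H_\sigma(X)=K(X)^T|A-\sigma I|K(X)$. It follows that $(A-\sigma I)K(X)\widetilde W=0$, and (2.3) gives $\nabla F(X_k)\to0$. □

We next determine the global minimizers.

**Theorem 2.3.** *The minimum of (1.2) is $\nu_p$. A point $X\in\Omega$ is a global minimizer if and only if $\Pi_jX=0$ for all $j>p$. In that case $\operatorname{range}K(X)=\mathcal V(X)$.*

*If $b\ge m$, then $\min F=\lambda_r$ and the following hold.*

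*(a) The complete minimizers are open and dense among the minimizers. For each of them, $\operatorname{range}K(X)$ contains orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$.*

*(b) If $b=1$ or $\lambda_r<\lambda_{r+1}$, then every minimizer is complete and $\operatorname{rank}K(X)=r$.*

*Proof.* Suppose that $X\in\Omega$ and $\Pi_jX=0$ for $j>p$. Such points exist, and they satisfy (2.5) with $\sigma=\nu_p$. Hence $F(X)=\nu_p$. Since $p\le r$, (K2) gives $\operatorname{range}K(X)=\mathcal V(X)$.

Conversely, let $X\in\Omega$ and $\sigma=F(X)\le\nu_p$. The matrix

$$H_\sigma(X)=\sum_j(\sigma-\nu_j)K(X)^T\Pi_jK(X)$$

has at most $\sum_{j<p}c_j\le r-1$ positive eigenvalues. By Lemma 2.1(a), it is positive semidefinite. The polynomial $\varphi(t)=\prod_{\nu_j<\sigma}(t-\nu_j)$ has degree at most $r-1$, so the columns of $\varphi(A)X$ lie in $\mathcal K_r(X)$. Therefore

$$0\le\operatorname{tr}\big(X^T\varphi(A)(\sigma I-A)\varphi(A)X\big)=\sum_{\nu_j>\sigma}(\sigma-\nu_j)\varphi(\nu_j)^2\|\Pi_jX\|^2.$$

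This forces $\Pi_jX=0$ for $\nu_j>\sigma$. Since $\sum_jd_j(X)\ge r$, we must have $\sigma=\nu_p$.

The minimizers thus form an open subset of the linear space $\{X:\Pi_jX=0\text{ for }j>p\}$, in which the complete matrices are open and dense. Let $b\ge m$. For a complete minimizer, $\mathcal V(X)$ contains all eigenspaces below $\lambda_r$, together with $c_p\ge r-\sum_{j<p}m_j$ independent eigenvectors for $\lambda_r$. This proves (a).

Under the hypothesis of (b) we have $c_1+\cdots+c_p=r$. Then $\sum_{j\le p}d_j(X)\ge r$ forces $d_j(X)=c_j$ for all $j\le p$. □

Three remarks are useful here. First, if $b<m$, the model still works, with each eigenvalue counted $\min\{b,m_j\}$ times. In particular, for $b=1$ every minimizer yields the $r$ smallest distinct eigenvalues and an eigenvector for each.

Second, the hypothesis in (b) cannot be dropped. For $A=\mathrm{Diag}(0,0,1,1)$, $r=3$ and $b=2$, the matrix with columns $(1,0,1,0)^T$ and $(0,0,0,1)^T$ is a minimizer that is not complete.

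Third, such a tie is removed by replacing $r$ with $c_1+\cdots+c_p\le r+b-1$. Every minimizer is then complete.

The following theorem excludes spurious local minimizers.

**Theorem 2.4.** *Every stationary point of (1.2) is a global minimizer or a strict saddle. Every complete stationary point is a global minimizer.*

*Proof.* Let $X$ be stationary with $\sigma=F(X)>\nu_p$. By (2.5), $X$ is not complete. This proves the second statement.

For $j\le p$, choose $E_j=\Pi_jE_j$ that maps $c_j-d_j(X)$ orthonormal vectors of $\ker\Pi_jX$ to orthonormal vectors of $\operatorname{range}\Pi_j$ orthogonal to $\operatorname{range}\Pi_jX$. Let $E_j$ vanish on the orthogonal complement of the chosen vectors. Put $E=\sum_{j\le p}E_j$. Then $X+E$ is complete and the columns of $E$ are orthogonal to $\mathcal V(X)$.

The matrix $X+E$ has no component above $\sigma$, and $(A-\sigma I)(X+E)$ is also complete. Hence $H_\sigma(X+E)$ is positive semidefinite of rank at least $r$. By (2.1),

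$$\alpha:=\sigma-F(X+E)>0.$$

Let $|t|\le1$. By (K3),

$$H_\sigma(X+tE)=(1-t^2)H_\sigma(X)+t^2H_\sigma(X+E),\qquad G(X)\preceq G(X+tE)\preceq G(X+E).$$

Consequently $X+tE\in\Omega$ and

$$H_{\sigma-\alpha t^2}(X+tE)\succeq(1-t^2)H_\sigma(X)+t^2H_{\sigma-\alpha}(X+E).$$

The right-hand side lies in $\overline\Gamma$, and hence so does the left-hand side. Thus $F(X+tE)\le\sigma-\alpha t^2$. □

In [6, Theorem 2.3], all stationary points of rank $r$ are minimizers provided that $\lambda_r<\mu\le\lambda_{r+1}$. The second statement of Theorem 2.4 plays the same role, with completeness in place of full rank and no parameter to place in the gap.

### 2.2 A Model on the Whole Space

Like the Rayleigh quotient, $F$ is invariant under scaling and is defined on a dense open set. Model (1.3) uses the free scale to extend it to all of $\mathbb R^{n\times b}$.

**Theorem 2.5.** *The function $P$ is continuously differentiable on $\mathbb R^{n\times b}$, and its minimum is $-\frac12\exp(-\nu_p)$. Its global minimizers are the global minimizers of $F$ scaled so that $D(X)=\exp(-\nu_p)$. Its other stationary points in $\Omega$ are strict saddles. No point outside $\Omega$ is a local minimizer. Hence every local minimizer of $P$ is global.*

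*Proof.* We first bound $\nabla F$ near the complement of $\Omega$. By orthogonal invariance, there is $\kappa>0$ such that $R-\kappa I\in\Gamma$ for every orthogonal projector $R$ of rank $r$. Let $s$ be the $r$-th largest eigenvalue of $G=G(X)$, where $X\in\Omega$. Then $G\succeq sR$ for some such $R$. Hence $G-\kappa sI\in\Gamma$ and $\operatorname{tr}W\le1/(\kappa s)$.

We also have $\|K(X)W^{1/2}\|^2=\langle W,G\rangle\le1$ and $D(X)\le\binom Nr\|G\|_2^{r-1}s$. So (2.3) gives

$$\|\nabla F(X)\|=O\big(D(X)^{-1/2}\big)$$

on bounded subsets of $\Omega$. Since $F$ is bounded, the gradient of $D^2\exp(F)$ tends to zero as $X$ approaches a point outside $\Omega$. At such a point, the extension of $D^2\exp(F)$ by zero is differentiable with zero gradient, because the polynomial $D$ vanishes there. Thus $P$ is continuously differentiable.

We have $P<0$ wherever $0<D<2\exp(-\lambda_n)$. Since $\Omega$ is dense, no point outside $\Omega$ is a local minimizer.

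On $\Omega$,

$$P=\tfrac12\exp(F)\big(D-\exp(-F)\big)^2-\tfrac12\exp(-F). \tag{2.7}$$

The functions $F$ and $D$ are homogeneous of degrees $0$ and $2r$. This gives the minimum and the minimizers. It also gives $\langle\nabla P,X\rangle=2rD\,(D\exp(F)-1)$. So $X\in\Omega$ is stationary for $P$ exactly when $D=\exp(-F)$ and $\nabla F=0$.

Suppose that such a point has $\sigma=F(X)>\nu_p$, and take $E$ and $\alpha$ from the proof of Theorem 2.4. By (K3) and (2.6), both $D$ and $F$ change by $O(t^2)$ along $X+tE$. Then (2.7) yields

$$P(X+tE)\le P(X)-\tfrac12\alpha\exp(-\sigma)t^2+O(t^4).\qquad\square$$

### 2.3 Lower Bounds

Since $\mathcal V(X)$ meets each eigenspace in dimension at most $b$, the condition $b\ge m$ is necessary for our models. The next theorem shows that a different encoding of the unknowns cannot do much better.

**Theorem 2.6.** *Let $U\subset\mathbb R^L$ be open and let $Z:U\to\mathbb R^{n\times q}$ be continuously differentiable. Let $\Lambda=\mathrm{Diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1=\cdots=\lambda_m<\lambda_{m+1}<\cdots<\lambda_n$. Suppose that for every orthogonal $Q$ there is $z\in U$ such that the eigenspace of $A=Q\Lambda Q^T$ for $\lambda_1$ lies in the range of $[Z(z),AZ(z),\dots,A^{q-1}Z(z)]$. Then*

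$$L\ge m(n-mq-q^2).$$

*Proof.* Put $c=m(n-mq-q^2)$ and suppose that $L<c$. For $1\le s\le q$, let $\mathcal Y_s$ be the set of $Y\in\mathbb R^{n\times s}$ of rank $s$ such that the range of $[Y,\dots,\Lambda^{q-1}Y]$ contains the first $m$ coordinate vectors.

For $Y\in\mathcal Y_s$ with rows $y_i$, there is an $s\times m$ matrix polynomial $C(t)$ of degree less than $q$ with the following properties. The rows $y_iC(\lambda_1)$, $i\le m$, form $I_m$, and $y_iC(\lambda_i)=0$ for $i>m$.

In particular, $C(\lambda_1)$ has rank $m$. A nonzero $m\times m$ minor of $C(t)$ has at most $m(q-1)$ zeros. So $C(\lambda_i)$ has rank $m$ for at least $n-mq$ indices $i>m$. For fixed $C$, the matrix $Y$ is therefore confined to a subspace of codimension at least $m(n-mq)$. The polynomial $C$ has at most $mq^2$ coefficients, so the semialgebraic set $\mathcal Y_s$ has codimension at least $c$.

Membership in $\mathcal Y_s$ depends only on the range of $Y$. The corresponding subset $\mathcal S_s$ of the Grassmann manifold is semialgebraic of codimension at least $c$. Hence it is a finite union of smooth submanifolds of codimension at least $c$ [2].

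For a set $J$ of $s$ column indices, let $U_J$ be the open set on which the submatrix $Z_J(z)$ has rank $s$. The map

$$(z,Q)\mapsto\operatorname{range}\big(Q^TZ_J(z)\big)$$

on $U_J\times O(n)$ is a $C^1$ submersion, because $O(n)$ acts transitively on the Grassmann manifold. The preimage of $\mathcal S_s$ is thus a finite union of $C^1$ submanifolds of dimension at most $L+\dim O(n)-c<\dim O(n)$. Its projection to $O(n)$ has measure zero. By hypothesis, these finitely many projections cover $O(n)$, a contradiction. □

For $b=m$, our models fit this framework with $q=r$, after padding $X$ with zero columns. Their $nm$ unknowns exceed the bound by at most $2mr^2$.

For $b=1$, the function $F$ depends on the moments $x^TA^lx$ with $l\le2r-1$. This degree is also optimal, and at this degree the conditioning is forced. A stationary point is called second-order if its Hessian is positive semidefinite.

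**Theorem 2.7.** *Let $h$ be a $C^2$ function on an open subset of $\mathbb R^{k+1}$, and put $f_A(x)=h(x^Tx,x^TAx,\dots,x^TA^kx)$. Suppose that for every symmetric $A$ of order $n>r$ with simple eigenvalues, $f_A$ has a second-order stationary point. Suppose also that at every such point, $\mathcal V(x)$ is spanned by the eigenvectors for $\lambda_1,\dots,\lambda_r$. Then $k\ge2r-1$.*

*If $k=2r-1$, the eigenvalues of the Hessian on $\mathcal V(x)^\perp$ at such a point are, for some $a>0$,*

$$a(\lambda_j-\lambda_r)\prod_{i<r}(\lambda_j-\lambda_i)^2,\qquad j>r. \tag{2.8}$$

*Proof.* Fix $A$ and a second-order stationary point $x$. Put $\psi(t)=2\sum_l(\partial_lh)\,t^l$, with the derivatives evaluated at the moments of $x$. The gradient is $\psi(A)x$, so $\psi(\lambda_i)=0$ for $i\le r$. The Hessian is $\psi(A)$ plus a symmetric matrix with range in $\mathcal V(x)$.

Keep the eigenvectors of $A$, and replace $\lambda_n$ by any $t<\lambda_r$ outside the spectrum. The moments do not change and $x$ remains stationary. The only change in the Hessian is that the eigenvalue $\psi(\lambda_n)$ becomes $\psi(t)$. But $\mathcal V(x)$ is no longer the wanted subspace, so the hypothesis gives $\psi(t)<0$.

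Hence $\psi\not\equiv0$, and $\lambda_1,\dots,\lambda_{r-1}$ are zeros of even order. Together with the zero at $\lambda_r$, this gives $k\ge2r-1$. If equality holds, then $\psi(t)=a(t-\lambda_r)\prod_{i<r}(t-\lambda_i)^2$ with $a>0$. □

For $b=1$, every point of $\Omega$ is regular by Lemma 2.2 and (K2). So $F$ meets the hypotheses with $k=2r-1$, by Theorems 2.3 and 2.4. The ratio of the extreme values in (2.8) can be exponential in $r$. No single-vector model of this kind and of least degree avoids this defect.

## 3 Algorithm and Illustration

### 3.1 Nonmonotone Alternate BB Method

As in [6], we use the alternate BB stepsizes of [3]. The line search is a constant-weight variant of the averaging rule of Zhang and Hager [12]. We write $g_k=\nabla F(X_k)$.

**Algorithm 3.1.**

**Step 0.** Choose $X_0\in\Omega$, $\gamma,\delta\in(0,1)$, $\eta\in[0,1)$ and $0<\tau_{\min}\le\tau_{\max}$. Set $R_0=F(X_0)$ and $k=0$.

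**Step 1.** If $g_k=0$, stop.

**Step 2.** Choose $\bar\tau_k\in[\tau_{\min},\tau_{\max}]$, for example the truncated alternate BB stepsize. Let $\tau_k$ be the first $\tau$ among $\bar\tau_k,\gamma\bar\tau_k,\gamma^2\bar\tau_k,\dots$ with
$$F(X_k-\tau g_k)\le R_k-\delta\tau\|g_k\|^2.$$

**Step 3.** Set $X_{k+1}=X_k-\tau_kg_k$ and $R_{k+1}=\eta R_k+(1-\eta)F(X_{k+1})$. Increase $k$ and return to Step 1.

For the quartic case of (1.1), the rank is shown to be preserved when the stepsize avoids certain values [6, Theorem 3.2]. Here every stepsize preserves completeness, and this leads to convergence to global minimizers.

**Theorem 3.2.** *Let $X_0$ be complete. Then Algorithm 3.1 is well defined. Either it stops at a complete global minimizer, or the following hold.*

*(a) The iterates are bounded, $F(X_k)\to\nu_p$, and every accumulation point $X^*$ is a complete global minimizer with*

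$$\operatorname{range}K(X^*)=\bigoplus_{j\le p}\operatorname{range}\Pi_jX_0.$$

*For $b\ge m$, this space contains orthonormal eigenvectors for $\lambda_1,\dots,\lambda_r$.*

*(b) If $c_1+\cdots+c_{p-1}=r-1$, then $\{X_k\}$ converges R-linearly. This condition holds if $b=1$, and also if $b\ge m$ and $\lambda_{r-1}<\lambda_r$.*

*Proof.* Let $X\in\Omega$, $\tau\ge0$ and $X^+=X-\tau\nabla F(X)$. For $j\le p$ we have $\nu_j\le F(X)$, and (2.4) gives

$$\Pi_jX^+=\Pi_jXS_j,\qquad S_j=I+2\tau\big(F(X)-\nu_j\big)M(\nu_j)\succeq I.$$

Since $S_j^2\succeq I$, all iterates and trial points lie in the closed set

$$\mathcal C=\{X:\ \Pi_jXX^T\Pi_j\succeq\Pi_jX_0X_0^T\Pi_j\ \text{ for }j\le p\}.$$

Every $X\in\mathcal C$ is complete and has $\operatorname{range}\Pi_jX=\operatorname{range}\Pi_jX_0$ for $j\le p$. By Theorem 2.4, the stationary points in $\mathcal C$ are global minimizers.

By induction $F(X_k)\le R_k$, so each line search terminates. Moreover,

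$$R_{k+1}\le R_k-(1-\eta)\delta\tau_k\|g_k\|^2. \tag{3.1}$$

Hence $\sum_k\tau_k\|g_k\|^2<\infty$. Scale invariance gives $\langle g_k,X_k\rangle=0$, so

$$\|X_{k+1}\|^2=\|X_k\|^2+\tau_k^2\|g_k\|^2.$$

The iterates are therefore bounded. So are the gradients, since $\mathcal C$ is a closed subset of $\Omega$. All points $X_k-\tau g_k$ with $0\le\tau\le\tau_{\max}$ thus lie in a compact set $\mathcal C'=\mathcal C\cap\{\|X\|\le\rho\}$, on which $\nabla F$ is uniformly continuous.

It follows that for each $\epsilon>0$, the stepsizes $\tau_k$ are bounded away from zero over the indices with $\|g_k\|\ge\epsilon$. By summability, there are only finitely many such indices. So $g_k\to0$, and (a) follows from Theorem 2.3.

We turn to (b). At a minimizer $X\in\mathcal C$, the matrix $H=H_{\nu_p}(X)$ has rank $\sum_{j<p}c_j=r-1$. So all points of $\mathcal C$ are regular. Consequently $\nabla F$ is Lipschitz continuous on $\mathcal C'$ and $\inf_k\tau_k>0$.

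We claim that $M(\nu_j)\succ0$ for $j>p$ at each such minimizer. Let

$$\varphi(t)=\prod_{i<p}(t-\nu_i)=\sum_{l<r}\varphi_lt^l.$$

For $0\ne w\in\mathbb R^b$, let $u\in\mathbb R^N$ have the blocks $\varphi_0w,\dots,\varphi_{r-1}w$. Then $K(X)u=\varphi(A)Xw$ lies in $\operatorname{range}\Pi_p$, so $Hu=0$. On the other hand,

$$w^TV(\nu_j)u=\varphi(\nu_j)\|w\|^2\ne0.$$

Thus $V(\nu_j)^Tw$ is not orthogonal to $\ker H$, and Lemma 2.1(b) gives $w^TM(\nu_j)w>0$. This proves the claim.

Put $T_k=\sum_{j>p}\Pi_jX_k$ and $f_k=F(X_k)-\nu_p$. By the claim, compactness, (a) and (2.4), there is $a>0$ with $\|g_k\|\ge a\|T_k\|$ for large $k$. Also, $X_k-T_k$ is a minimizer in $\mathcal C'$, so (K3) and (2.2) give $f_k=O(\|T_k\|^2)$. Set $a_k=R_k-\nu_p\ge0$. By (3.1), there is $\kappa\in(0,1)$ such that for large $k$,

$$a_{k+1}\le a_k-\kappa f_k,\qquad a_{k+1}=\eta a_k+(1-\eta)f_{k+1}.$$

If $f_{k+1}\le a_k/2$, then $a_{k+1}\le\frac{1+\eta}2a_k$. Otherwise $a_{k+2}\le(1-\kappa/2)a_k$. So the nonincreasing sequence $\{a_k\}$ decays geometrically. Finally, (3.1) gives $\|X_{k+1}-X_k\|^2=O(a_k)$, which proves (b). □

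We now count the work. The matrices $G$ and $H_\sigma$ are assembled from the moments $X^TA^lX$, $l\le2r-1$. These require $r$ products of $A$ with a block of $b$ vectors. By (2.4),

$$\nabla F(X)=\sum_{l=0}^{2r-1}A^lXC_l,$$

where the $C_l$ are the coefficients of $2(t-\sigma)M(t)$. Horner's rule evaluates this with $2r-1$ further block products. The root $\sigma$ and the matrix $W$ come from a problem of order $br$, whose cost at a fixed precision does not depend on $n$. The remaining costs of one gradient are as follows.

| Model | Unknowns | Stored vectors of length $n$ | Dense operations on them | Matrix-vector products |
|---|---|---|---|---|
| (1.1) | $nr$ | $O(r)$ | $O(nr^2)$ | $r$ |
| (1.2) | $nb$ | $O(b)$ | $O(nb^2r)$ | $(3r-1)b$ |

The final Rayleigh–Ritz step uses only the moments. Each eigenvector has the form $K(X)u$ and can be produced separately within the same storage.

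### 3.2 A Small Example

It may seem simpler to insert $K(x)$ into the classical trace principle, that is, to minimize the sum of the Ritz values. This fails already for $A=\mathrm{Diag}(0,1,2)$, $r=2$ and $b=1$. With $w_i=x_i^2$,

$$e_2(H_\sigma(x))=w_1w_2\,\sigma(\sigma-1)+4w_1w_3\,\sigma(\sigma-2)+w_2w_3\,(\sigma-1)(\sigma-2).$$

The sum of the roots is

$$2+\frac{w_2(w_3-w_1)}{w_1w_2+4w_1w_3+w_2w_3}.$$

It has a spurious local minimizer at $(1,0,2)^T$ with value $2$, whereas its value at $(1,1,0)^T$ is $1$. The largest root, in contrast, satisfies

$$F\big((1,t,2)^T\big)=2-t^2/16+O(t^4).$$

So the same point is a strict saddle of (1.2), as Theorem 2.4 requires.

## 4 Discussions and Conclusions

An unconstrained model for $r$ extreme eigenpairs can be free of spurious local minimizers with only $m$ columns, where $m$ is the largest multiplicity within the wanted list. No shift is required. Within the framework of Theorem 2.6, the leading term $nm$ in the number of unknowns cannot be reduced. The largest eigenpairs are obtained by applying the models to $-A$.

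The improvement concerns the size of the variational problem, the storage and the dense work per gradient. We do not claim a smaller total running time. The analysis is in exact arithmetic, we report no numerical experiments, and (2.8) shows that the conditioning can be much worse than that of (1.1). In addition, when $b>1$ and $\lambda_r=\lambda_{r+1}$, exceptional minimizers may miss a wanted eigenvector, although Algorithm 3.1 avoids them from almost every starting point.

Two questions remain open. One is whether moments of higher degree can give a well-conditioned model with few columns. The other is whether the Krylov depth can be reduced to about $r/b$ without creating spurious local minimizers.
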